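# BLIND SPIKES DECONVOLUTION WITH AN UNKNOWN SUBSPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for blind spikes deconvolution usually place the point spread function in a known subspace. This paper asks whether that subspace can be learned from the blurred data themselves. We observe $N$ consecutive Fourier samples of $M\ge2$ snapshots, each with its own $K$ spikes and its own point spread function, and know only that these functions lie in some subspace of dimension $L\ge2$. For generic parameters and noiseless data, we determine when the spikes and the subspace are identifiable up to scalings and a common delay. This requires $M>L$, and the threshold on $N$ is, to within three samples,
$$N^\star=L+\frac{(3K-2)M-1}{2(M-L)}.$$
We also find, up to an additive constant, how many corrupted frequencies leave generic spikes uniquely determined. Finally, under a random model with a polynomially larger bandwidth, a polynomial-time algorithm recovers the spikes from $L+1$ snapshots, with error proportional to the noise level when the latter is small.

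***Index Terms*—** blind spikes deconvolution, subspace learning, identifiability, self-calibration

## 1. INTRODUCTION

In blind spikes deconvolution, one seeks the locations and amplitudes of a few point sources that have been blurred by an unknown low-pass point spread function (PSF). Examples include neural recordings, multipath channels without pilots, and antenna arrays with uncalibrated gains.

Any spike signal can explain the data if the PSF is arbitrary, so the PSF is commonly restricted to a known subspace of dimension $L$. The AtomicLift algorithm of Chi [1, 2] uses this assumption, as do its successors [3, 4], the identifiability theory of [5], and the analysis of isolated spikes in [6]. It is suggested in [1] that the subspace may be learned from training data. This can be done when isolated sources are available [7]. Often, however, the only data are other recordings of the same kind, each blurring different unknown spikes by a different unknown PSF. How many such snapshots are needed, and at what bandwidth?

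The closest earlier results concern two boundary cases. When $L=1$, all snapshots share one PSF and the problem is sparse multichannel blind deconvolution [8, 9]. For spikes on a grid, Mulleti, Lee and Eldar [9] show that $2K^2$ Fourier samples of any two coprime channels are sufficient, and that $2K$ are necessary. When $K=1$, each snapshot is a shifted element of the subspace, which is multi-reference factor analysis. Landa and Shkolnisky [10] estimate the subspace consistently as $M\to\infty$, at any noise level, if $L<\sqrt N$ and a technical condition holds. We are not aware of a published identifiability result with both $K>1$ and $L>1$.

In this paper we show that, for generic noiseless data, all $K\ge1$ and all $M>L\ge2$, the limit given by counting parameters is attained to within three samples. In particular, $L+1$ blurred snapshots can determine a subspace that would take $L$ clean PSFs to span. With $2L$ snapshots, $L+3K+1$ samples suffice. For $K=1$ this gives identifiability for every $2\le L\le N-4$. We then give an algorithm that is stable under small bounded noise, in a random model and at a larger bandwidth, and we treat corrupted frequencies.

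Our analysis borrows Draisma's use of tropical degenerations to compute dimensions [11] and the contact loci of Chiantini and Ciliberto [12]. Spare data are used to pass from finitely many solutions to one, as is done for matrix completion in [13].

Section 2 sets up the model, and Section 3 proves the threshold. Sections 4 and 5 treat bounded noise and sparse outliers, and Section 6 concludes. We write $j=\sqrt{-1}$, $(\cdot)^*$ for the complex conjugate and $\odot$ for the entrywise product. Delays are taken modulo one.

## 2. BACKGROUNDS

Let $\Omega\subset\mathbb Z$ be a set of $N$ frequencies, for example $\{-f_c,\dots,f_c\}$, and let $\boldsymbol v(\tau)=(e^{-j2\pi n\tau})_{n\in\Omega}$. For $1\le m\le M$, the $m$th spike signal and its Fourier samples are
$$x_m(t)=\sum_{k=1}^K a_{mk}\delta(t-\tau_{mk}),\qquad \boldsymbol x_m=\sum_{k=1}^K a_{mk}\boldsymbol v(\tau_{mk}),$$
with $a_{mk}\in\mathbb C$ and $\tau_{mk}\in[0,1)$. Each snapshot follows the model of [1], namely $\boldsymbol y_m=\operatorname{diag}(\boldsymbol B\boldsymbol h_m)\boldsymbol x_m$. Collecting the columns gives
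$$\boldsymbol Y=\boldsymbol G\odot\boldsymbol X,\qquad \boldsymbol G=\boldsymbol B\boldsymbol H,\tag{1}$$
where both $\boldsymbol B\in\mathbb C^{N\times L}$ and $\boldsymbol H\in\mathbb C^{L\times M}$ are now unknown. The rows of $\boldsymbol B$ are denoted by $\boldsymbol b_n^T$.

A *solution* consists of $M$ signals $x'_m$ with at most $K$ spikes each and a matrix $\boldsymbol G'$ of rank at most $L$, such that $\boldsymbol Y=\boldsymbol G'\odot\boldsymbol X'$. It is *equivalent to the truth* if
$$x'_m(t)=c_m\,x_m(t-\theta),\qquad 1\le m\le M,$$
for some $\theta$ and nonzero $c_m$. These ambiguities are unavoidable. The model is *identifiable* if every solution is equivalent to the truth. If $\boldsymbol X$ has no zero entry, this also determines the PSFs up to scalings and a common delay, and hence their span up to that delay.

When $\boldsymbol Y$ has no zero entry, as is almost always the case, any solution can be relabeled, scaled and shifted so that
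$$a_{m1}=1\ \text{ for all } m,\qquad \tau_{11}=0.\tag{2}$$
We call it *normalized*. Missing spikes are given amplitude zero. Let $\mathcal P$ be the set of triples $(\boldsymbol G,\boldsymbol a,\boldsymbol\tau)$ satisfying (2) and $\operatorname{rank}\boldsymbol G\le L$, and let $\Psi$ map a triple to $\boldsymbol G\odot\boldsymbol X$. In the variables $\zeta_{mk}=e^{-j2\pi\tau_{mk}}$, both $\mathcal P$ and $\Psi$ are semialgebraic. For $N,M\ge L$, the real dimension is
$$\dim\mathcal P=2L(N+M-L)+(3K-2)M-1.\tag{3}$$

We use the following standard facts about semialgebraic sets and maps [14].

- A subset of full dimension in a manifold contains an open set. A subset of lower dimension is null, and *generic* means outside such a subset.
- A map does not increase dimension, and preserves it if its fibers are finite. The values with infinite fibers form a set of smaller dimension than the domain.
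- A semialgebraic family of nonempty sets has a semialgebraic selection, which is smooth at generic points.

Normalization maps $(\boldsymbol B,\boldsymbol H,\boldsymbol a,\boldsymbol\tau)$ to $\mathcal P$ and is a submersion almost everywhere. A generic property on $\mathcal P$ therefore holds for Lebesgue almost every $(\boldsymbol B,\boldsymbol H,\boldsymbol a,\boldsymbol\tau)$.

## 3. IDENTIFIABILITY WITH AN UNKNOWN SUBSPACE

### 3.1. Sampling threshold

For $M>L$, define
$$N^\star=L+\frac{(3K-2)M-1}{2(M-L)}.$$

**Theorem 1.** *Let $K\ge1$ and $L,M\ge2$. The following hold for almost every $(\boldsymbol B,\boldsymbol H,\boldsymbol a,\boldsymbol\tau)$.*

*(a) If $M\le L$, or if $M>L$ and $N<N^\star$, then (1) is not identifiable.*

*(b) If $M>L$, $N\ge N^\star+3$, and $\Omega$ contains two consecutive integers, then (1) is identifiable. For $M=L+1$, the bound can be replaced by $N\ge N^\star+1$.*

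Theorem 1 describes how bandwidth trades against snapshots. First, with the fewest possible snapshots, $M=L+1$, the threshold is $\frac32(K(L+1)-1)$. Second, at $M=2L$ it is below $L+3K-2$, so the product of $K$ and $L$ has become a sum. Finally, as $M\to\infty$ it decreases to $L+\frac32K-1$, the parameter count for one snapshot with a *known* subspace. Some exceptional set is unavoidable, since a convolution factor common to all spike signals can be moved into the subspace.

The proof uses two lemmas.

### 3.2. Finiteness via degeneration

Let $r=M-L$, and set
$$q=\Big\lceil\frac{M-1}{r}\Big\rceil,\qquad Q=\Big\lceil\frac{M(K-1)}{r}\Big\rceil,\qquad \nu(L,M)=2L+q+3Q.$$
Then $2N^\star\le\nu(L,M)<2N^\star+4$, with equality on the left if $r=1$.

**Lemma 1.** *Let $M>L\ge1$ and $2N\ge\nu(L,M)$, with $\Omega$ arbitrary. Then $\Psi$ is an immersion at generic points of $\mathcal P$. For almost all parameters, (1) has finitely many normalized solutions, and each has $\operatorname{rank}\boldsymbol G'=L$.*

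*Proof.* The second claim follows from the first. The matrices $\boldsymbol Y$ whose fiber is infinite, or contains a point of rank below $L$, form a set of dimension less than $\dim\mathcal P$. Its preimage cannot contain an open set on which $\Psi$ is an immersion, so the preimage also has smaller dimension.

*Step 1: linearization.* A generic $\boldsymbol G$ has the form $\boldsymbol B\boldsymbol H$ with $\boldsymbol H=[\boldsymbol I\ \ \boldsymbol H_0]$. Put $\boldsymbol U=[-\boldsymbol H_0^T\ \ \boldsymbol I]^T\in\mathbb C^{M\times r}$, so that $\boldsymbol H\boldsymbol U=\boldsymbol 0$. For a tangent vector, write $\alpha_{mk}=\dot a_{mk}/a_{mk}$ and $s_{mk}=-j2\pi\dot\tau_{mk}$. By (2), $\alpha_{m1}=s_{11}=0$. The relative variation of $\boldsymbol X$ is
$$E_{nm}=\frac{\dot X_{nm}}{X_{nm}}=\frac{\sum_k a_{mk}\zeta_{mk}^n(\alpha_{mk}+ns_{mk})}{\sum_k a_{mk}\zeta_{mk}^n}.\tag{4}$$
A vector in the kernel of $D\Psi$ satisfies $\boldsymbol G\odot\boldsymbol E=-\dot{\boldsymbol G}=-\dot{\boldsymbol B}\boldsymbol H-\boldsymbol B\dot{\boldsymbol H}$. Hence
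$$\big((\boldsymbol B\boldsymbol H)\odot\boldsymbol E\big)\boldsymbol U=\boldsymbol B\boldsymbol\Phi\tag{5}$$
for some $\boldsymbol\Phi\in\mathbb C^{L\times r}$. It suffices to show that (5) generically forces $\boldsymbol\alpha=\boldsymbol s=\boldsymbol 0$.

We have $\zeta_{mk}^*=\zeta_{mk}^{-1}$ and $s_{mk}^*=-s_{mk}$. The conjugate of (5) is thus a system of the same form, with rows indexed by $-\Omega$ and with the same $\boldsymbol\zeta$ and $\boldsymbol s$. Label the two systems $+$ and $-$. Regard them as one complex linear system in independent unknowns $(\boldsymbol\alpha^\pm,\boldsymbol\Phi^\pm,\boldsymbol s)$, with $\alpha^\pm_{m1}=s_{11}=0$.

Its coefficients are rational in $(\boldsymbol B^\pm,\boldsymbol H_0^\pm,\boldsymbol a^\pm,\boldsymbol\zeta)$. A nonzero polynomial in these variables remains generically nonzero when the $-$ variables are the conjugates of the $+$ variables and $|\zeta_{mk}|=1$. So we need only one choice of *unrestricted complex* parameters for which the joint system has full column rank.

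*Step 2: degeneration.* List the pairs $(m,k)$ with $k\ge2$ in order of $k$, and then of $m$. Cut the list into $Q$ consecutive batches of at most $r$ pairs. The values of $m$ within a batch are distinct.

Cut each of $\Omega$ and $-\Omega$, in increasing order, into consecutive blocks $0,1,\dots,Q$ such that:

- each block $0$ has at least $L$ rows, and the two together have at least $2L+q$;
- for $t\ge1$, both blocks $t$ are nonempty, and one has at least two rows.

This needs $L+Q$ rows on each side, and $q+Q$ more that may be placed on either side. It is possible because $2N\ge\nu(L,M)$.

Let $n^\pm_{mk}$ be the first frequency in block $t$ of $\pm\Omega$, where $t$ is the batch containing $(m,k)$. For $\lambda>1$, take
$$\zeta_{mk}=\lambda^{k-1},\qquad a^\pm_{m1}=1,\qquad a^\pm_{mk}=a^\pm_{m,k-1}\lambda^{1/2-n^\pm_{mk}}.$$
The ratio of the $k$th term to the $(k-1)$th term in the denominator of (4) is $\lambda^{n-n^\pm_{mk}+1/2}$. Therefore, for $n$ in block $t$,
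$$E^\pm_{nm}\longrightarrow\alpha^\pm_{mk}+ns_{mk}\qquad(\lambda\to\infty),$$
where $k$ is the largest index with $(m,k)$ in batches $1,\dots,t$, or $k=1$ if there is none. Full column rank is an open condition, so it suffices to verify it in the limit.

*Step 3: the limiting system.* Its rank is unchanged by a change of basis in the row space of $\boldsymbol H^\pm$, compensated in $\boldsymbol B^\pm$, or in the column space of $\boldsymbol U^\pm$. With $\omega=e^{j2\pi/M}$, we may thus take on both sides
$$H_{lm}=\omega^{lm}\quad(1\le l\le L),\qquad U_{mi}=\omega^{im}\quad(0\le i<r).$$
Indeed $\boldsymbol H\boldsymbol U=\boldsymbol 0$, since $1\le l+i\le M-1$. By the Vandermonde determinant, any $L$ columns of $\boldsymbol H$ are independent, and so are any $r$ rows of $\boldsymbol U$.

Each $\boldsymbol b_n^\pm$ will be a standard basis vector $\boldsymbol e_l$. A row of block $0$ with this choice reads
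$$n\,\hat s(l+i)=\Phi^\pm_{li}\quad(0\le i<r),\qquad\text{where }\ \hat s(e)=\sum_m s_{m1}\omega^{em}.$$
Use each $l=1,\dots,L$ once on each side. For $q$ further rows, use $l=\min\{1+tr,L\}$ with $0\le t<q$. Each of these values occurs at two different frequencies on the same side, so $\hat s$ vanishes on $\{l,\dots,l+r-1\}$. These intervals cover $\{1,\dots,M-1\}$. Hence $s_{m1}$ is constant in $m$, and equals $s_{11}=0$. It follows that $\boldsymbol\Phi^\pm=\boldsymbol 0$.

Use $\boldsymbol e_1$ in all remaining rows, and suppose the unknowns of the batches before $t$ vanish. A row of block $t$ then reads
$$\sum_{(m,k)\in\text{batch }t}\omega^m(\alpha^\pm_{mk}+ns_{mk})\,U_{mi}=0\qquad(0\le i<r).$$
The rows of $\boldsymbol U$ involved are independent, so each $\alpha^\pm_{mk}+ns_{mk}$ vanishes. The side with two rows gives $s_{mk}=0$, and then both sides give $\alpha^\pm_{mk}=0$. Induction on $t$ completes the proof. ∎

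### 3.3. Rigidity via curvature

The next lemma shows that a fixed filter can turn a generic $K$-spike signal into a $K$-spike signal only by scaling and delaying it. For one signal with parameters $p=(a_k,\tau_k)_{k\le K}$, let $F(p)=\sum_k a_k\boldsymbol v(\tau_k)$. We view $F$ as a map from $3K$ real variables to $\mathbb R^{2N}$.

**Lemma 2.** *Suppose $2N>3K$, $\Omega$ contains two consecutive integers, and $F$ is generically an immersion. Fix $\boldsymbol\gamma\in\mathbb C^N$ with no zero entry. For generic $p$, every $p'$ with $F(p')=\boldsymbol\gamma\odot F(p)$ satisfies, after reordering its spikes,*
$$\boldsymbol\gamma=c\,\boldsymbol v(\theta),\qquad a'_k=ca_k,\qquad\tau'_k=\tau_k+\theta$$
*for some $c\ne0$ and $\theta$.*

*Proof.* Let $\mathcal R(p)$ be the range of $DF(p)$, and let $\boldsymbol w_k=ja_k\,\partial\boldsymbol v(\tau_k)$, where $\partial\boldsymbol v$ is the derivative of $\boldsymbol v$. Call $p$ *regular* if $DF(p)$ is injective and $\boldsymbol w_k\notin\mathcal R(p)$ for every $k$.

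We first show that a generic $p$ is regular. For each $k$, the condition is the nonvanishing of some minor, so it holds either generically or nowhere. By symmetry, the same alternative holds for all $k$. In the second case, $\mathcal R(p)$ generically contains the complex span of all $\boldsymbol v(\tau_k)$ and $\partial\boldsymbol v(\tau_k)$.

This span has generic complex dimension $\min\{2K,N\}$, as one sees by adding one delay at a time. The analytic curve $\boldsymbol v$ spans $\mathbb C^N$, so it lies in no proper subspace. Modulo a subspace of codimension at least two it lies in no line, so $\boldsymbol v$ and $\partial\boldsymbol v$ are generically independent in the quotient. Since $2\min\{2K,N\}>3K=\dim\mathcal R(p)$, the second case is impossible.

Define the space of flat directions
$$\mathcal N(p)=\{DF(p)\xi:\ D^2F(p)(\xi,\xi')\in\mathcal R(p)\ \text{for all }\xi'\}.$$
It is unchanged by reparametrization and is carried along by invertible linear maps of $\mathbb R^{2N}$. Write $a_k=\rho_ke^{j\varphi_k}$. All second derivatives of $F$ lie in $\mathcal R(p)$, except for $\partial_{\varphi_k}\partial_{\tau_k}F=\boldsymbol w_k$ and possibly $\partial^2_{\tau_k}F$. At a regular point, testing with $\xi'=\partial_{\varphi_k}$ shows that a flat $\xi$ has no $\tau_k$ component. Testing with $\xi'=\partial_{\tau_k}$ then shows that it has no $\varphi_k$ component. Thus
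$$\mathcal N(p)=\operatorname{span}_{\mathbb R}\{a_k\boldsymbol v(\tau_k):1\le k\le K\}.\tag{6}$$

Suppose the lemma fails. On some open set of regular $p$, we can then select a counterexample $p'=\phi(p)$ smoothly. Since $F\circ\phi=\boldsymbol\gamma\odot F$ is an immersion, $\phi$ is a local diffeomorphism. After shrinking the set, $p'$ is regular too.

Put $\boldsymbol u_k=a_k\boldsymbol\gamma\odot\boldsymbol v(\tau_k)$ and $\boldsymbol u'_l=a'_l\boldsymbol v(\tau'_l)$. By (6), these are two bases of the same real space $\mathcal N(p')$. Hence
$$\boldsymbol u'_l=\sum_kc_{lk}(p)\boldsymbol u_k$$
for a smooth invertible real matrix $(c_{lk})$. Differentiate in $p$ and reduce modulo $\mathcal N(p')$. The left side has rank at most two, because only $\varphi'_l$ and $\tau'_l$ contribute. The right side has rank $2\,\#\{k:c_{lk}\ne0\}$, because $DF(p)$ is injective.

Each row of $(c_{lk})$ therefore has one nonzero entry. Since the matrix is invertible and $\sum_l\boldsymbol u'_l=\sum_k\boldsymbol u_k$, it is a permutation matrix. After reordering, $\boldsymbol\gamma=(a'_k/a_k)\boldsymbol v(\tau'_k-\tau_k)$ for every $k$. Two consecutive entries of $\boldsymbol\gamma$ determine both $a'_k/a_k$ and $\tau'_k-\tau_k$, so neither depends on $k$. Thus $p'$ is not a counterexample. ∎

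### 3.4. Proof of Theorem 1

(a) If $\min\{M,N\}\le L$, the rank constraint is void, and any signals without zero samples give a solution. Otherwise, by (3), $N<N^\star$ is equivalent to $\dim\mathcal P>2NM$. The points of $\mathcal P$ lying in finite fibers form a set of dimension at most $2NM$, so a generic point lies in an infinite fiber. Only finitely many normalized solutions are equivalent to the truth.

(b) Under either hypothesis, $2(N-1)\ge\nu(L,M)$. We discard null sets as we go, using Fubini's theorem.

*Step 1: a spare frequency.* Let $V$ be the row space of $\boldsymbol H$, and fix $n\in\Omega$. By Lemma 1, the data on $\Omega\setminus\{n\}$ have finitely many normalized solutions. They do not depend on $\boldsymbol b_n$. Each prescribes an $L$-dimensional row space $V'$ and values $X'_{nm}$.

Such a solution extends to row $n$ only if these values are nonzero and
$$\boldsymbol b_n^T\boldsymbol H\boldsymbol D_n\in V',\qquad \boldsymbol D_n=\operatorname{diag}(X_{nm}/X'_{nm})_{m\le M}.$$
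Unless $V\boldsymbol D_n=V'$, this confines $\boldsymbol b_n$ to a proper subspace. Hence, for almost all parameters, every normalized solution on $\Omega$ satisfies $V\boldsymbol D_n=V'$ for every $n$, where $V'$ is the row space of its matrix $\boldsymbol G'$.

In particular, $\boldsymbol D_n\boldsymbol D_{n'}^{-1}$ preserves $V$ for all $n,n'$. Generically, $V$ is the row space of some $[\boldsymbol I\ \ \boldsymbol H_0]$ where $\boldsymbol H_0$ has no zero entry. A diagonal matrix preserving this space has each of its first $L$ entries equal to each of its last $r$ entries, so it is scalar. Consequently
$$\boldsymbol x'_m=c_m\,\boldsymbol\gamma\odot\boldsymbol x_m,\qquad 1\le m\le M,\tag{7}$$
where $c_1=1$ and all $c_m$ and $\gamma_n$ are nonzero.

*Step 2: a spare snapshot.* Since $L\ge2$, we have $M\ge3$ and $(M-1)/(M-2)\le M/r$. Thus $\nu(1,M-1)\le\nu(L,M)$, and Lemma 1 applies with rank one and $M-1$ snapshots.

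For almost all $x_1,\dots,x_{M-1}$, we can therefore fix a rank-one matrix $\boldsymbol G^0$ without zero entries such that $\boldsymbol G^0\odot[\boldsymbol x_1,\dots,\boldsymbol x_{M-1}]$ has finitely many normalized rank-one solutions. By (7), the signals $x'_1,\dots,x'_{M-1}$ and the matrix with entries $G^0_{nm}/(c_m\gamma_n)$ form one of them. Hence $\boldsymbol\gamma$ belongs to a finite set that does not depend on $x_M$.

*Step 3: conclusion.* The hypotheses of Lemma 2 hold. First, $2N>\nu(L,M)>3K$. Second, suppose a variation of $x_M$ lies in the kernel of $DF$. Replace each $\alpha_{Mk}$ by $\alpha_{Mk}-\alpha_{M1}$, and vary the last column of $\boldsymbol G$ by $\alpha_{M1}$ times itself. This gives a vector in the kernel of $D\Psi$, so the variation is generically zero by Lemma 1.

Apply Lemma 2 to $x_M$ and $x'_M/c_M$, for each of the finitely many $\boldsymbol\gamma$. For almost every $x_M$, it gives $\boldsymbol\gamma=c\boldsymbol v(\theta)$. By (7), $x'_m(t+\theta)/(cc_m)$ then has the same samples as $x_m$ for every $m$. Lemma 2 with the all-ones filter shows that these two signals are equal. ∎

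## 4. UNKNOWN SUBSPACE WITH BOUNDED NOISE

We now take $M=L+1$ and $\Omega=\{-f_c,\dots,f_c\}$, and observe
$$\boldsymbol Y=\boldsymbol G\odot\boldsymbol X+\boldsymbol W,\qquad\|\boldsymbol W\|_{\rm F}\le\epsilon.$$
As in [1], the $\boldsymbol b_n$ are i.i.d., isotropic and incoherent: $\mathbb E\,\boldsymbol b_n\boldsymbol b_n^H=\boldsymbol I$ and $\|\boldsymbol b_n\|_\infty^2\le\mu$. In addition, the amplitudes and the entries of $\boldsymbol H$ are $\mathcal{CN}(0,1)$, the delays are uniform, and all these variables are independent of each other and of $\boldsymbol B$.

For a failure probability $\delta\in(0,1)$, put
$$R=\mu KM/\delta,\qquad A=R^{C_0},\qquad\beta=A^{-C_1},$$
where $C_0$ and $C_1$ are numerical constants fixed in the proof.

### 4.1. Spike localization via linear dependence

The $L+1$ PSFs are linearly dependent. After a suitable scaling of the spike signals, noiseless data therefore satisfy
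$$\sum_mY_{nm}/X_{nm}=0\qquad\text{for all }n.$$
This equation does not involve the subspace. For $L=1$ it is the cross-relation of [15]. We solve it from a starting point given by cross-correlations, whose peaks are matched much as in sparse phase retrieval [16].

1. **Peaks.** On the grid of multiples of $N^{-2}$, compute
$$P_m(t)=\sum_n\frac{f_c+1-|n|}{(f_c+1)^2}\,Y_{nm}Y_{n1}^*\,e^{j2\pi nt}.$$
Repeatedly select the remaining point with the largest $|P_m|$, and delete all points within $1/(2A)$ of it. Let $\hat{\mathcal D}_m$ consist of the first $K^2$ selections, or the first $K^2-K+1$ if $m=1$.

2. **Matching.** Write $t\approx\mathcal D$ if $t$ is within $1/(2A)$ of $\mathcal D$. Fix $d\in\hat{\mathcal D}_2$. For every $d'\in\hat{\mathcal D}_2$ with $d-d'\approx\hat{\mathcal D}_1$, give the first signal a spike at $d-d'$ of amplitude $(P_2(d')/P_2(d))^*$. For $m\ge2$, give signal $m$ a spike of amplitude $P_m(d')$ at every $d'\in\hat{\mathcal D}_m$ such that $d'-t\approx\hat{\mathcal D}_m$ for all spike locations $t$ of the first signal. Denote the samples of these signals by $\tilde{\boldsymbol X}$.

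3. **Scaling.** Let $\mathcal G=\{n:\min_m|\tilde X_{nm}|\ge\beta\}$. Minimize $\sum_{n\in\mathcal G}|\sum_mz_mY_{nm}/\tilde X_{nm}|^2$ subject to $z_1=1$, and divide signal $m$ by $z_m$.

4. **Refinement.** Freeze the unit spike at $0$ in the first signal. Collect the other parameters $(a_{mk},N\tau_{mk})$ in a real vector $\boldsymbol p$, with current value $\boldsymbol p_0$. Regard
$$\boldsymbol r(\boldsymbol p)=N^{-1/2}\Big(\sum_mY_{nm}/X_{nm}(\boldsymbol p)\Big)_{n\in\mathcal G}$$
as a real map, and iterate $\boldsymbol p_{i+1}=\boldsymbol p_i-\boldsymbol J^\dagger\boldsymbol r(\boldsymbol p_i)$, where $\boldsymbol J^\dagger$ is the pseudoinverse of $\boldsymbol J=D\boldsymbol r(\boldsymbol p_0)$.

### 4.2. Performance guarantee

**Theorem 2.** *In the above random model, there is a numerical constant $C$ such that, if $N\ge R^C$, the following holds with probability at least $1-\delta$. For every $\boldsymbol W$ with $\epsilon\le R^{-C}\sqrt N$, there are $\theta$ and nonzero $c_m$ for which, after relabeling, the $i$th iterate satisfies*
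$$|\hat a_{mk}/c_m-a_{mk}|+N|\hat\tau_{mk}-\tau_{mk}-\theta|\le2^{-i}+R^C\epsilon/\sqrt N$$
*for all $m$, $k$ and $i$. It is computed in $(i+1)N^{O(1)}$ arithmetic operations and evaluations of exponentials.*

Theorem 2 uses the smallest number of snapshots allowed by Theorem 1. Without noise, the iterates converge to the exact spikes, and division then gives the PSFs. The bandwidth is polynomial in $K$ and $L$, but it is far above $N^\star$.

*Proof.* Let $\eta=\epsilon/\sqrt N$ and $\xi=N^{-1/3}+\eta$. The symbols $\lesssim$ and $\gtrsim$ hide powers of $R$ whose exponents do not depend on $C$. We choose $C$ last, so that $\xi$ is smaller than any such power that is needed.

*Step 1: a good event.* Let $\Gamma_m=\boldsymbol h_m^T\boldsymbol h_1^*$, and let $\boldsymbol H\boldsymbol u=\boldsymbol 0$ with $u_1=1$. For large $C_0$, with probability at least $1-\delta/4$:

- (i) all $|a_{mk}|$, $|\Gamma_m|$, $|u_m|$ and the $L$ singular values of $\boldsymbol H$ lie in $[1/A,A]$;
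- (ii) every nontrivial integer combination of the delays, with coefficients of absolute sum at most six, is at least $1/A$ away from $\mathbb Z$.

For (ii), there are at most $(2KM+1)^6$ combinations, each uniform modulo one. For (i), we use Markov's inequality and $\mathbb P(|g|\le t)\le t^2$ for $g\sim\mathcal{CN}(0,1)$. Here $\Gamma_1=\|\boldsymbol h_1\|^2$, the other $\Gamma_m$ are Gaussian given $\boldsymbol h_1$, and each $u_m$ with $m\ge2$ is distributed as a ratio of independent Gaussians. The least singular value of $\boldsymbol H$ is at least $L^{-1/2}$ times the least distance from a row to the span of the others. Each such distance stochastically dominates $|g|$.

Let $\mathcal G_0=\{n:\min_m|X_{nm}|\ge2A^2\beta\}$. Since $X_{nm}\sim\mathcal{CN}(0,K)$, Markov's inequality gives
$$|\Omega\setminus\mathcal G_0|\le16A^5\beta^2N\tag{8}$$
except with probability $\delta/4$. We now condition on $(\boldsymbol H,\boldsymbol a,\boldsymbol\tau)$ satisfying (i), (ii) and (8).

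*Step 2: conditioning of the equations.* Let $\boldsymbol E$ be as in (4), without the constraints from (2), and let $\Delta^2=\|\boldsymbol\alpha\|^2+N^2\|\boldsymbol s\|^2$. We claim that, except with probability $\delta/4$,
$$\frac1N\sum_{n\in\mathcal G_0}\Big|\sum_mu_mG_{nm}E_{nm}\Big|^2\gtrsim\Delta^2\tag{9}$$
whenever $\alpha_{1l}=s_{1l}=0$ for some $l$.

The kernel of $\boldsymbol H\operatorname{diag}(\boldsymbol u)$ consists of the constant vectors, and its nonzero singular values are at least $A^{-2}$. Also $|X_{nm}|\le KA$. By isotropy, the mean of the left side of (9) is therefore $\gtrsim N^{-1}\sum_{n\in\mathcal G_0}\sum_{m\ge2}|Z_{nm}|^2$, where
$$\begin{aligned}Z_{nm}&=X_{nm}X_{n1}(E_{nm}-E_{n1})\\&=\sum_{k,l}a_{mk}a_{1l}\big[\alpha_{mk}-\alpha_{1l}+n(s_{mk}-s_{1l})\big]e^{-j2\pi n(\tau_{mk}+\tau_{1l})}.\end{aligned}$$

For fixed $m\ge2$, the $K^2$ sums $t=\tau_{mk}+\tau_{1l}$ are $1/A$-separated by (ii). Consider the sequences $e^{-j2\pi nt}$ and $(n/N)e^{-j2\pi nt}$ on $\Omega$. Their Gram matrix, divided by $N$, has diagonal entries at least $1/14$. Its other entries vanish for equal $t$ by symmetry, and are $O(A/N)$ for distinct $t$ by summation by parts. Its least eigenvalue is thus at least $1/20$.

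Since one pair $(\alpha_{1l},s_{1l})$ vanishes, the differences appearing in the $Z_{nm}$ control all of $\boldsymbol\alpha$ and $\boldsymbol s$. So there is a constant $C_2$, independent of $C_1$, with
$$\frac1N\sum_{n\in\Omega}\sum_{m\ge2}|Z_{nm}|^2\ge A^{-C_2}\Delta^2,\qquad\max_n\sum_{m\ge2}|Z_{nm}|^2\le A^{C_2}\Delta^2.$$
Choose $C_1$ so large that, by (8), restricting to $\mathcal G_0$ loses at most half of the lower bound. This proves (9) in the mean.

The left side of (9) is a Hermitian form in $(\boldsymbol\alpha,N\boldsymbol s)\in\mathbb C^{2KM}$. Its coefficients are averages of independent variables of size $\lesssim1$. By Hoeffding's inequality, they all deviate from their means by $\lesssim N^{-1/3}$, except with probability $\delta/4$. This proves (9).

*Step 3: peaks.* Let $\Lambda$ be the Fejér kernel of degree $f_c$, scaled so that $\Lambda(0)=1$. For $|t|\le1/2$, we have $0\le\Lambda(t)\le\min\{1,(Nt)^{-2}\}$, and $1-\Lambda(t)$ is comparable to $\min\{1,N^2t^2\}$.

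Apply Hoeffding's inequality to the noiseless part of $P_m$, and Cauchy–Schwarz to the noise terms. Except with probability $\delta/4$, at all grid points,
$$\Big|P_m(t)-\Gamma_m\sum_{k,l}a_{mk}a_{1l}^*\Lambda(t-\tau_{mk}+\tau_{1l})\Big|\lesssim\xi.$$
The set $\mathcal D_m=\{\tau_{mk}-\tau_{1l}\}$ is $1/A$-separated and has $|\hat{\mathcal D}_m|$ elements. The total coefficient $g_e$ of each $e\in\mathcal D_m$ satisfies $|g_e|\ge A^{-3}$. If $e$ is the element nearest to $t$, then $|P_m(t)-g_e\Lambda(t-e)|\lesssim\xi$.

Inductively, the grid point nearest to any element not yet found is still available. The next selection $t$ therefore has $|P_m(t)|\ge A^{-3}/2$, which forces $|t-e|\lesssim1/N$ for its nearest element $e$. This element is new, since otherwise $t$ would have been deleted. Comparison with the grid point nearest to $e$ gives $1-\Lambda(t-e)\lesssim\xi$. Thus every element is found once, with
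$$N|t-e|+|P_m(t)-g_e|\lesssim\sqrt\xi.$$

*Step 4: matching and scaling.* By (ii), a matching test succeeds exactly when the corresponding identity among the delays holds formally. Suppose $d$ approximates $\tau_{2k_0}-\tau_{1l_0}$.

The first test accepts $\tau_{2k}-\tau_{1l}$ exactly when $k=k_0$, and so produces the locations $\tau_{1l}-\tau_{1l_0}$. The second test accepts $\tau_{mk}-\tau_{1l}$ when $l=l_0$. It rejects it otherwise, because $\tau_{mk}-2\tau_{1l}+\tau_{1l_0}$ is not formally an element of $\mathcal D_m$.

Up to errors $\lesssim\sqrt\xi$ in the coordinates $(a,N\tau)$, matching therefore returns the signals $\kappa_mx_m(t-\theta)$, where
$$\theta=-\tau_{1l_0},\qquad\kappa_1=1/a_{1l_0},\qquad\kappa_m=\Gamma_ma_{1l_0}^*\quad(m\ge2).$$
In particular $\mathcal G\supset\mathcal G_0$, and $|X_{nm}|\gtrsim1$ on $\mathcal G$.

The least-squares matrix in the scaling step, divided by $\sqrt N$, differs in norm by $\lesssim\sqrt\xi$ from the matrix with entries $N^{-1/2}e^{j2\pi n\theta}G_{nm}/\kappa_m$. The latter annihilates the vector $z_m^\star=u_m\kappa_m/\kappa_1$. On $\{z_1=0\}$ its least singular value is $\gtrsim1$, by (9) with $\boldsymbol s=\boldsymbol 0$ and $\alpha_{mk}$ independent of $k$.

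Hence $\|\boldsymbol z-\boldsymbol z^\star\|\lesssim\sqrt\xi$. It follows that $\|\boldsymbol p_0-\boldsymbol p^\star\|\lesssim\sqrt\xi$, where $\boldsymbol p^\star$ describes the signals $c_mx_m(t-\theta)$ with $c_m=\kappa_1/u_m$.

*Step 5: refinement.* Since $\boldsymbol G\boldsymbol u=\boldsymbol 0$, we have $\|\boldsymbol r(\boldsymbol p^\star)\|\lesssim\eta$. Let $\boldsymbol J^\star$ be the noiseless Jacobian at $\boldsymbol p^\star$. It maps a variation to the vector with entries
$$-N^{-1/2}\kappa_1^{-1}e^{j2\pi n\theta}\sum_mu_mG_{nm}E_{nm},\qquad n\in\mathcal G.$$
By (9), its least singular value $\sigma$ satisfies $\sigma\gtrsim1$.

On a ball of radius $\gtrsim1$ about $\boldsymbol p^\star$, the functions $1/X_{nm}(\boldsymbol p)$ with $n\in\mathcal G$, and their first two derivatives, are $\lesssim1$. There $\|D\boldsymbol r(\boldsymbol p)-\boldsymbol J^\star\|\lesssim\|\boldsymbol p-\boldsymbol p^\star\|+\eta$. On a smaller ball, still of radius $\gtrsim1$, this difference is at most $\sigma/5$.

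The smaller ball contains $\boldsymbol p_0$. So $\|\boldsymbol J^\dagger\|\le5/(4\sigma)$, and $\|\boldsymbol J-D\boldsymbol r(\boldsymbol p)\|\le2\sigma/5$ throughout it. For $\boldsymbol p_i$ in this ball,
$$\|\boldsymbol p_{i+1}-\boldsymbol p^\star\|\le\tfrac12\|\boldsymbol p_i-\boldsymbol p^\star\|+\tfrac5{4\sigma}\|\boldsymbol r(\boldsymbol p^\star)\|.$$
The iterates thus stay in the ball, and $\|\boldsymbol p_i-\boldsymbol p^\star\|\lesssim2^{-i}\sqrt\xi+\eta$. Since $|c_m|\ge A^{-2}$, the error bound follows for large $C$. Every step handles arrays of size polynomial in $N$, which gives the operation count. ∎

## 5. UNKNOWN SUBSPACE WITH SPARSE OUTLIERS

A faulty antenna or a harmonic interferer can corrupt the same frequency in every snapshot. Let $\Omega=\{-f_c,\dots,f_c\}$, and suppose that at most $S$ unknown rows of the noiseless matrix (1) are replaced arbitrarily. We call $S$ outliers *correctable* if, after any such replacement, every model of the form (1) that fits all but at most $S$ rows has spike signals equivalent to the truth.

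**Proposition 1.** *Let $M>L\ge2$. For almost every $(\boldsymbol B,\boldsymbol H,\boldsymbol a,\boldsymbol\tau)$, $S$ outliers are correctable if*
$$2S\le N-N^\star-3\quad\text{and}\quad2S<f_c.$$
*They are not correctable if $2S>N-N^\star$ or $2S\ge f_c$.*

*Proof.* A model that fits all but $S$ rows agrees with the clean data on at least $N-2S$ rows. Under the stated conditions, this is at least $N^\star+3$ rows. It is also more than $f_c+1$ rows, so two of them are consecutive. Apply Theorem 1(b) to each of the finitely many such sets of rows.

For the converse, it suffices to find an inequivalent model whose data differ from (1) in at most $2S$ rows. Replacing up to $S$ of those rows by the alternative values then makes both models fit.

If $2S\ge f_c$, note that one parity class of $\Omega$ has exactly $f_c$ elements. Move one spike of $x_1$ by $1/2$, and choose its sign so that its samples change only on that class. The result is inequivalent, since the generic signal $x_2$ has not moved. If instead $2S<f_c$ and $2S>N-N^\star$, apply Theorem 1(a) to any $N-2S$ rows and extend $\boldsymbol G'$ by zero rows. ∎

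The largest correctable $S$ is therefore $\frac12\min\{N-N^\star,f_c\}$, up to an additive constant. The second obstruction does not change the PSFs, so it is present even when they are known. Once $f_c\ge N^\star+1$, not knowing the subspace costs nothing in the number of correctable frequencies.

## 6. CONCLUSIONS

We showed that the subspace used in blind spikes deconvolution can be identified from blurred snapshots alone. For generic noiseless data and $L\ge2$, we found the required number of snapshots exactly and the required bandwidth to within three samples. Under a random model, we also gave a stable polynomial-time algorithm for $L+1$ snapshots. Theorem 1 and Proposition 1 concern uniqueness only. It remains open whether an efficient and stable algorithm exists at a bandwidth comparable to $N^\star$, with or without outliers.
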